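# Strong Duality in Random Homogeneous Optimization: Exact Limit Probabilities and Replica Symmetry

Claude

*Autonomous unpublished manuscript*

We determine how often Lagrangian strong duality holds when a Gaussian homogeneous function is minimized on the unit sphere of $\mathbb R^n$, $n\to\infty$, subject to the vanishing of a fixed number of independent standard Gaussian forms. Suppose that the objective is such a form, of degree $p\ge3$, and that the constraints have degrees $q_1,\dots,q_k$, all even if $p$ is even. Then the probability of strong duality tends to $\prod_i q_i/(q_i+z_p)$, where $z_p>0$ solves $(1+z)\log(1+z)=z+z^2/p$. The number of minimizers of the optimal Lagrangian converges in law to one plus a sum of independent Bernoulli variables, the rescaled duality gap has a limit law, and hidden convexity fails with probability tending to one. For an isotropic objective with analytic nonpolynomial covariance whose expansion contains the degrees of the constraints, we express the limit probability through the zero-temperature Parisi order parameter. It equals one exactly in the replica symmetric case. Inequality constraints are also treated.

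**Keywords:** Nonconvex optimization, homogeneous functions, strong duality, S-lemma, random tensors, replica symmetry.

**2020 Mathematics Subject Classification:** 90C26, 90C46, 49N15, 60G15, 82B44.

## 1. Introduction

This paper is concerned with the problem
$$\mu:=\inf\{f(x):\ g_1(x)=\dots=g_k(x)=0,\ |x|=1\},\tag{1}$$
where $f,g_1,\dots,g_k$ are positively homogeneous on $\mathbb R^n$ with degrees $p,q_1,\dots,q_k$. Its Lagrangian dual is
$$\nu:=\sup_{\lambda\in\mathbb R^k}\varphi(\lambda),\qquad \varphi(\lambda):=\min_{|x|=1}L_\lambda(x),\qquad L_\lambda:=f+\sum_i\lambda_ig_i.\tag{2}$$
*Strong duality* (SD) means that $\mu=\nu$ and that the supremum is attained.

Flores-Bazán and Carrillo-Galvez [8, Theorem 3.4] settled the case of a single constraint that is positive on a cone. There SD is equivalent to the convexity of a closed image set, and it holds whenever the two degrees agree. Hence nothing is lost by also dualizing the sphere in (2): $\nu$ is the supremum of those $\tau$ for which $f+\sum_i\lambda_i|x|^{p-q_i}g_i-\tau|x|^p$ is copositive for some $\lambda$. In [8], any further constraints are placed in the cone and receive no multiplier. We ask what happens when they do receive one.

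For quadratic data there are the S-lemma [14], exactness theorems for random problems with few constraints [4, 20], and rank probabilities for Gaussian semidefinite programs [1]. In higher degree SD can fail, although sufficient conditions exist, such as the topological ones in [6]. To our knowledge, it was not known whether SD is then the rule or the exception. We show that for Gaussian forms it is neither, and we compute its limiting probability.

A *standard form* of degree $q$ is
$$h_q(x)=\sum_{i_1,\dots,i_q=1}^n a_{i_1\dots i_q}x_{i_1}\cdots x_{i_q}$$
with independent $N(0,1)$ coefficients. Throughout, $g_1,\dots,g_k$ are independent standard forms, independent of $f$. The number $k\geq1$ and the degrees are fixed, and $n\to\infty$.

Our first main result is Theorem 4.2. Let $f$ be a standard form of degree $p\ge3$, and let all $q_i$ be even if $p$ is even. Then
$$\mathbb P(\mathrm{SD})\longrightarrow\prod_{i=1}^k\frac{q_i}{q_i+z_p},\qquad\text{where}\quad(1+z_p)\log(1+z_p)=z_p+\frac{z_p^2}{p},\quad z_p>0.\tag{3}$$
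The equation can be written $\int_0^1\frac{1-s}{1+z_ps}\,ds=\frac1p$, so its root is unique. In this form it would give $z_2=0$ for quadratics.

The second main result, Theorem 5.3, explains the constant. Let $f$ be a Gaussian function with covariance $\xi(\langle x,y\rangle)$ on the sphere, where $\xi$ is a nonpolynomial power series with radius of convergence greater than one that contains the powers $q_1,\dots,q_k$. Let $(\Delta,\zeta)$ be its zero-temperature Parisi order parameter, recalled in Section 2. Then
$$\mathbb P(\mathrm{SD})\longrightarrow\prod_{i=1}^k\frac{\Delta}{\Delta+\int_0^1s^{q_i-1}\zeta(s)\,ds}.\tag{4}$$
Nothing is assumed about the shape of $\zeta$. For these objectives, SD holds with probability tending to one if, and only if, $\zeta\equiv0$. This property is called *replica symmetry*.

Three models illustrate the results.

**Model 1: The S-lemma in higher degree**

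Take $k=1$, and let $f$ and $g$ be standard forms of the same degree $p$. For the constraint $g\le0$, SD says that every lower bound for $f$ on $\{g\le0,\ |x|=1\}$ is certified by a multiplier $\lambda\ge0$. Formula (3) and Corollary 6.1 give these rounded limit probabilities.

| $p$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| constraint $g=0$ | 0.623 | 0.493 | 0.425 | 0.383 |
| constraint $g\le0$ | 0.811 | 0.746 | 0.713 | 0.691 |

**Model 2: Constrained tensor eigenvalues**

When $f$ is a form, (1) is a constrained version of the least Z-eigenvalue problem for a symmetric tensor. Its moment relaxation minimizes $\int f$ over the probability measures on the sphere with $\int g_i=0$. In the setting of (3), the optimal measure is unique with probability tending to one, where $x$ and $-x$ are identified if $p$ is even. Its number of atoms behaves as if one started from a single atom and the $i$-th constraint added another with probability $z_p/(q_i+z_p)$, independently of the rest.

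**Model 3: The Gaussian kernel**

Let $f$ have covariance $\exp(-|x-y|^2/2\ell^2)$ on the sphere. Up to scaling and a random additive constant, this is the case $\xi(s)=e^{s/\ell^2}-1$. For any degrees $q_i$, the limit (4) equals one exactly when $\ell\ge1$.

The mechanism behind (3) and (4) is the following. The gradient of $\varphi$ varies partly by continuous motion of the minimizer of $L_\lambda$, and partly by jumps between distant minimizers. SD holds when the value $0$ is reached by continuous motion. This splitting of the response of a spin glass is familiar in physics [13, 21]. We rely on the extremal process found by Subag and Zeitouni [19], whose perturbation argument we adapt in Lemma 4.1, and on the description of ground states in [7, 11, 16, 18].

Section 2 collects these tools. Section 3 solves a limit duality problem built on a Poisson process, and Section 4 transfers the solution to forms. Section 5 proves (4) by a different method, and Section 6 deals with inequalities.

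## 2. Notation, assumptions and preliminaries

Let $S$ be the unit sphere and $g:=(g_1,\dots,g_k)$. For functions on $S$, the symbols $\nabla$ and $\nabla^2$ denote the Riemannian gradient and Hessian. We write $e_k$ for the $k$-th elementary symmetric polynomial of a vector, or of the eigenvalues of a matrix. "Whp" means with probability tending to one.

The semicircle law on $[-2,2]$ is denoted by $\rho$. For $0<y\le1$,
$$\int\frac{\rho(ds)}{y+y^{-1}-s}=y,\qquad \int\log(y+y^{-1}-s)\,\rho(ds)=\frac{y^2}2-\log y.\tag{5}$$

We work under one of two assumptions.

**Assumption (A).** $f$ is a standard form of degree $p\ge3$. If $p$ is even, so are all $q_i$.

**Assumption (B).** On $S$, $f=\sum_{j\ge1}\gamma_jh_j$, with independent standard forms $h_j$ and constants $\gamma_j\ge0$. The series $\xi(s):=\sum_j\gamma_j^2s^j$ is not linear and has radius of convergence greater than one. Moreover, $\gamma_{q_i}>0$ for every $i$.

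Under (B), the degree with which $f$ is extended off $S$ plays no role. Under either assumption, if $f$ is even then so is $g$. **In that case we always identify $x$ with $-x$.**

**Remark 2.1.** (a) Call $(x,\lambda)$ a *saddle point* if $x$ minimizes $L_\lambda$ on $S$ and $g(x)=0$. SD holds if, and only if, a saddle point exists. In that case every solution of (1) and every solution of (2) form a saddle point.

(b) A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, has almost surely a unique minimizer [12, Lemma 2.6]. This applies to $L_\lambda$ for fixed $\lambda$, and to $f$ on a nonempty feasible set.

(c) Whp, the derivatives of order at most three of $f$, of $g$, and of any fixed $h_j$ have operator norm at most $C\sqrt n$ on $S$ [16, Proposition 1.9].

For $p\ge3$, set $c:=\sqrt{p/(p-1)}$ and
$$\Theta(E):=\tfrac12+\tfrac12\log(p-1)-\tfrac12E^2+\int\log(cE-s)\,\rho(ds).$$
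Let $E_0$ be the unique zero of $\Theta$ with $cE_0>2$ (see [2]). Under (A) we put
$$\beta:=-\Theta'(E_0)>0,\qquad \Delta:=\frac cp\int\frac{\rho(ds)}{cE_0-s}.$$

**Proposition 2.2.** *Assume (A). There are numbers $m_n=-E_0n+O(\log n)$ such that $F:=\sqrt n f-m_n$ has the following properties.*

(a) *Its critical values converge in law, for the vague topology, to a Poisson process with intensity $e^{\beta a}da$, and $\min F$ is tight.*

(b) *The intensity of its critical values is $(1+o(1))e^{\beta a}$, uniformly for $|a|\le n^{3/4}$.*

(c) *For each $K$, the largest $|\langle\sigma,\sigma'\rangle|$ over distinct critical points with $F\le K$ tends to $0$ in probability.*

(d) *There is $\kappa>0$ such that, whp, every critical point $\sigma$ with $F(\sigma)\le n^{3/4}$ satisfies $A_\sigma:=\nabla^2f(\sigma)/\sqrt n\succeq\kappa I$. Uniformly over these points, $n^{-1}\operatorname{tr}A_\sigma^{-1}\to\Delta$ in probability.*

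(e) $\beta=z_p\Delta$.

**Proof.** Parts (a) and (b) are Theorem 1, Corollary 2 and Proposition 3 of [19]. Part (c) comes from [17]; see [19, Section 5].

(d): By the Kac–Rice formula ([2], [19, (4.1)]), the intensity of the critical points at level $a$ whose Hessian has a given property is
$$e^{O(n)}\,\mathbb E\big[|\det(W+vI)|;\ \text{the property holds}\big].$$
Here $W$ is a GOE matrix with limiting spectrum $\rho$, $v=cE_0+o(1)$, and $A_\sigma=(1+o(1))\sqrt{p(p-1)}\,(W+vI)$.

By [19, Lemma 6], for small $\kappa$ the event $A_\sigma\not\succeq\kappa I$ carries a fraction of the intensity that is exponentially small in $n$. By (b), the total mass on $|a|\le n^{3/4}$ is $e^{O(n^{3/4})}$. This proves the first claim. A fixed deviation of the spectral measure of $W$ from $\rho$ has probability at most $e^{-c'n^2}$ [3], and $\mathbb E\det(W+vI)^2\le e^{O(n)}$. The Cauchy–Schwarz inequality and the first claim now give the second.

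(e): Write $cE_0=y+y^{-1}$ with $0<y<1$. By (5), $p\Delta=cy$ and $\beta=E_0-p\Delta$. Hence $z:=\beta/\Delta$ satisfies $1+z=(p-1)/y^2$. Substituting in
$$0=2\Theta(E_0)=1+\log\frac{p-1}{y^2}+y^2-\frac{p-1}p\,(y+y^{-1})^2$$
gives $p\log(1+z)=z(p+z)/(1+z)$. This is the equation in (3). □

Under (B), consider pairs $(\Delta,\zeta)$ with $\Delta>0$ and $\zeta:[0,1)\to\mathbb R_+$ nondecreasing, right-continuous and integrable. Define
$$\mathcal Q(\Delta,\zeta):=\frac12\left(\xi'(1)\Delta+\int_0^1\xi'(s)\zeta(s)\,ds+\int_0^1\frac{ds}{\Delta+\int_s^1\zeta}\right).$$
This functional has a unique minimizer, and $-\min_Sf/\sqrt n\to\min\mathcal Q$ in probability ([7, 11]; see [16, Proposition 1.1]). Under (B), $(\Delta,\zeta)$ denotes that minimizer, and
$$\chi_j:=j\Delta+\int_0^1js^{j-1}\zeta(s)\,ds.$$
By dominated convergence, $\chi_j/j\to\Delta$ as $j\to\infty$.

**Proposition 2.3.** *Assume (B).*

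(a) *One has $\Delta^2\xi''(1)\le1$. Moreover, $\zeta\equiv0$ if, and only if, $\xi'(1)\ge\xi''(1)$.*

*For any $\delta_n\to0$, the following limits hold in probability, uniformly over the $x\in S$ with $f(x)\le\min f+\delta_n\sqrt n$.*

(b) *The spectral measure of $\nabla^2f(x)/\sqrt n$ tends to the semicircle law $\rho_\xi$ with center $\Delta\xi''(1)+\Delta^{-1}$ and radius $2\sqrt{\xi''(1)}$.*

(c) *If $\gamma_j>0$, then $h_j(x)/\sqrt n\to-\gamma_j\chi_j$.*

**Proof.** (a): Put $G(s):=\xi'(s)-\int_0^s(\Delta+\int_u^1\zeta)^{-2}du$. The minimizer is characterized by $G(1)=0$ and $\int_s^1G\ge0$ for all $s$, with equality at the points of increase of $\zeta$ ([7, Theorem 2], [16, Proposition 1.13]). These conditions force $G'(1)\le0$, which is the first claim. For $\zeta\equiv0$, the condition $G(1)=0$ reads $\Delta^{-2}=\xi'(1)$, so $\xi''(1)\le\xi'(1)$ is necessary. It is sufficient because the convex function $G(s)=\xi'(s)-s\xi'(1)$ is then nonnegative on $[0,1]$.

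(b): This is [16, Proposition 1.2], combined with the uniform semicircle law for the Hessian from [18], which is recalled after that proposition.

(c): Replacing $\gamma_j$ by $\gamma_j+\varepsilon$ raises $\min\mathcal Q$ by at most $(\gamma_j\varepsilon+\varepsilon^2/2)\chi_j$. Evaluating $f+\varepsilon h_j$ at $x$ therefore gives
$$-\varepsilon h_j(x)/\sqrt n\le(\gamma_j\varepsilon+\varepsilon^2/2)\chi_j+o(1).$$
Now take small $\varepsilon$ of both signs. □

By (a) and (5),
$$\int s^{-1}\rho_\xi(ds)=\Delta.\tag{6}$$

## 3. The limit problem: duality for a Poisson family of wells

Fix $\beta>0$ and $D=\operatorname{diag}(d_1,\dots,d_k)\succ0$. Let $\{(a_l,v_l)\}$ be a Poisson process on $\mathbb R\times\mathbb R^k$ with intensity $e^{\beta a}da\otimes N(0,I)(dv)$, and set
$$\Phi(t):=\min_l\,(a_l+t^\top v_l).$$
The expected number of points with $a-T|v|\le K$ is finite for all $T$ and $K$. Thus $\Phi$ is locally a minimum of finitely many affine functions. Almost surely, no $k+2$ points lie on a hyperplane and any $k+1$ of the $v_l$ are affinely independent. Hence the vectors $v_l$ that are active at a given $t$ are the vertices of a simplex.

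For $y\in\mathbb R^k$, let $t(y)$ be the unique maximizer of $\Phi(t)-\frac12t^\top Dt-y^\top t$, and let $J(y)$ be the set of indices active there. The maximizer is characterized by
$$y+Dt(y)\in V_{J(y)},\qquad V_J:=\operatorname{co}\{v_l:\ l\in J\}.\tag{7}$$
Call $y$ *regular* if this point lies in the relative interior of $V_{J(y)}$. The limit duality gap is
$$\Gamma:=\min_l\big(a_l+\tfrac12v_l^\top D^{-1}v_l\big)-\max_t\big(\Phi(t)-\tfrac12t^\top Dt\big).\tag{8}$$

The next proof combines a classical invariance of exponential Poisson processes (see [15]) with a scaling argument in the spirit of Steiner's formula. The simplices $V_J$ that occur form a tessellation of the kind studied in [10].

**Proposition 3.1.** *Let $\theta_i:=d_i/(d_i+\beta)$.*

(a) *Almost surely, $0$ is regular.*

(b) *$|J(0)|$ has the law of $1+\eta_1+\dots+\eta_k$, where the $\eta_i\in\{0,1\}$ are independent and $\mathbb P(\eta_i=0)=\theta_i$.*

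(c) *Almost surely $\Gamma\ge0$, with equality exactly when $|J(0)|=1$.*

**Proof.** For $w\in\mathbb R^k$, the map
$$(a,v)\mapsto\big(a+w^\top v+\tfrac\beta2|w|^2,\ v+\beta w\big)$$
preserves Lebesgue measure and the quantity $\beta a-|v|^2/2$. It therefore preserves the law of the process. The indices active at $t$ for the new process are those active at $t+w$ for the old one. Taking $w=(D+\beta I)^{-1}y$ in (7), we obtain
$$\big(t(y),|J(y)|\big)\ \overset{\text{law}}=\ \big(t(0)-(D+\beta I)^{-1}y,\ |J(0)|\big).\tag{9}$$
For the same reason, the probability that $y$ is regular does not depend on $y$.

For $|J|=j+1$, let $C_J$ be the set of $t$ whose active set is exactly $J$. It lies in an affine subspace of dimension $k-j$ orthogonal to $V_J$. Since $D\succ0$, the map $(v,t)\mapsto v-Dt$ is an affine bijection from the product of $\operatorname{aff}V_J$ with that subspace onto $\mathbb R^k$. By (7), for every Borel set $U$,
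$$\{y:\ J(y)=J,\ t(y)\in U\}=V_J-D(C_J\cap U).\tag{10}$$

(a): The irregular $y$ come from the relative boundaries of countably many simplices $V_J$, so they form a null set. Fubini's theorem and the independence of $y$ just noted give the claim.

(b): Replace $D$ by $sD$, where $s>0$, and let $\pi_j(s)$ be the resulting probability that $|J(0)|=j+1$. Take $U=[0,1]^k$. By (9), the expected volume of $\{y:\ |J(y)|=j+1,\ t(y)\in U\}$ is $\pi_j(s)\det(sD+\beta I)$. By (10), for every realization this volume is proportional to $s^{k-j}$. Hence
$$\pi_j(s)\det(sD+\beta I)=s^{k-j}\pi_j(1)\det(D+\beta I).$$
Summing over $j$ gives
$$\sum_{j=0}^k\pi_j(1)s^{k-j}=\frac{\det(sD+\beta I)}{\det(D+\beta I)}=\prod_i(\theta_is+1-\theta_i),$$
which is the assertion.

(c): With $t^*:=t(0)$,
$$\Gamma=\min_l\Big\{\big[a_l+v_l^\top t^*-\Phi(t^*)\big]+\tfrac12(v_l-Dt^*)^\top D^{-1}(v_l-Dt^*)\Big\}.$$
The minimum is attained. It vanishes exactly when $Dt^*$ is a vertex of $V_{J(0)}$, which by (a) means $|J(0)|=1$. □

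## 4. Forms of degree at least three: strong duality, duality gap and hidden convexity

In this section we assume (A), and we take $D:=\Delta\operatorname{diag}(q_1,\dots,q_k)$ in Section 3. By Proposition 2.2(e), $\theta_i=q_i/(q_i+z_p)$. We rescale the dual function:
$$\Psi_n(t):=\sqrt n\,\varphi(t/\sqrt n)-m_n=\min_S\,(F+t^\top g).$$
For a critical point $\sigma$ of $F$, put $a_\sigma:=F(\sigma)$ and $v_\sigma:=g(\sigma)$. Let $U_\sigma$ be the closed geodesic ball about $\sigma$ of a small fixed radius $r_0$, and set
$$\psi_\sigma(t):=\min_{U_\sigma}\,(F+t^\top g).$$

**Lemma 4.1.** *There is $r_0>0$ such that the following holds for all $T,\varepsilon>0$.*

(a) *Whp, every $x$ with $F(x)\le n^{3/4}$ lies in some $U_\sigma$ with $a_\sigma\le F(x)$.*

(b) *Whp, for $a_\sigma\le n^{3/4}$ and $|t|\le T$, the minimum $\psi_\sigma(t)$ is attained at a single point $x_\sigma(t)$. This point is at distance $O(n^{-1/2})$ from $\sigma$, and $\nabla\psi_\sigma(t)=g(x_\sigma(t))$.*

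(c) *For each $K$, the finite family $(a_\sigma,\psi_\sigma)_{a_\sigma\le K}$ converges in law, with the $C^2$ topology on $\{|t|\le T\}$, to $(a_l,\psi_l)_{a_l\le K}$, where*
$$\psi_l(t):=a_l+t^\top v_l-\tfrac12t^\top Dt.$$

(d) *If $K$ and then $n$ are large, the following holds with probability at least $1-\varepsilon$: for all $|t|\le T$, every minimizer of $F+t^\top g$ on $S$ is a point $x_\sigma(t)$ with $a_\sigma\le K$.*

**Proof.** We work on the events of Remark 2.1(c) and Proposition 2.2(d), and we assume $\min F\ge-\sqrt n$. Let $a_\sigma\le n^{3/4}$, and parametrize $U_\sigma$ by $x=\exp_\sigma(w/\sqrt n)$, $|w|\le r_0\sqrt n$. In the variable $w$:

- $F$ has Hessian $A_\sigma$ at $0$, and third derivative $O(n^{-1/2})$;
- $g$ has first derivative $O(1)$, and second derivative $O(n^{-1/2})$.

For small $r_0$, the Hessian of $F$ is thus at least $\kappa I/2$ on the whole ball.

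(a): The gradient descent flow from $x$ accumulates at a critical point $\sigma$ with $a_\sigma\le F(x)$. On $\partial U_\sigma$ we have $F\ge-\sqrt n+\kappa r_0^2n/4>F(x)$. The flow cannot cross this boundary, so $x\in U_\sigma$.

(b): For large $n$, the function $F+t^\top g$ is $\kappa/4$-strongly convex in $w$, and its gradient at $0$ is bounded. Its minimizer $w(t)$ is therefore unique, bounded and smooth in $t$. The formula for $\nabla\psi_\sigma$ follows from stationarity.

(c): Let $B$ have columns $\nabla g_i(\sigma)/\sqrt n$. Stationarity gives $w(t)=-A_\sigma^{-1}Bt+O(n^{-1/2})$, and differentiating the stationarity equation gives $w'(t)=-A_\sigma^{-1}B+O(n^{-1/2})$. Consequently, in $C^2$,
$$\psi_\sigma(t)=a_\sigma+t^\top v_\sigma-\tfrac12t^\top B^\top A_\sigma^{-1}Bt+O(n^{-1/2}).\tag{11}$$
Now condition on $f$. The columns of $B$ are independent with laws $N(0,q_iI/n)$, so $B^\top A_\sigma^{-1}B\to D$ in probability by Proposition 2.2(d). The $v_\sigma$ are jointly Gaussian, each with law $N(0,I)$. Their cross-covariances $\operatorname{diag}(\langle\sigma,\sigma'\rangle^{q_i})$ tend to $0$ by Proposition 2.2(c). Proposition 2.2(a) completes the argument.

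(d): Evaluating at the minimizer of $F$ shows that $\sup_{|t|\le T}\Psi_n\le K_0$ with probability at least $1-\varepsilon/3$, for some $K_0$. On this event, a minimizer $x$ of $F+t^\top g$ satisfies $F(x)=O(\sqrt n)$. By (a), (b) and (11), $x=x_\sigma(t)$ for some $\sigma$ with
$$a_\sigma-T|v_\sigma|\le K_0+C_T.$$
By Proposition 2.2(b), the expected number of such $\sigma$ with $K<a_\sigma\le n^{3/4}$ is at most
$$2\int_K^\infty e^{\beta a}\,\mathbb P\big(T|v|\ge a-K_0-C_T\big)\,da,\qquad v\sim N(0,I).$$
This tends to $0$ as $K\to\infty$. □

**Theorem 4.2.** *Assume (A), and let $\theta_i:=q_i/(q_i+z_p)$. The following assertions hold.*

(a) $\mathbb P(\mathrm{SD})\to\prod_i\theta_i$.

(b) *Whp, (2) has a unique solution $\lambda^*$. The number of minimizers of $L_{\lambda^*}$ on $S$ converges in law to $1+\eta_1+\dots+\eta_k$, with independent $\eta_i\in\{0,1\}$ and $\mathbb P(\eta_i=0)=\theta_i$. Whp, these minimizers are exactly the atoms of the unique probability measure that minimizes $\int f$ subject to $\int g=0$.*

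(c) *$\sqrt n(\mu-\nu)$ converges in law to the variable $\Gamma$ in (8), and $\mu/\sqrt n\to-E_0$ in probability. Thus the relative gap is $O(1/n)$ in probability.*

(d) *Whp, the set $(g,f)(S)+\mathbb R_+(0,1)$ is not convex.*

**Proof.** Fix $\varepsilon>0$, and write $t^*=t(0)$ and $J=J(0)$. Choose $K_1$, then $T$, then $K\ge K_1$, so that Lemma 4.1(d) applies and the Poisson process has the following properties with probability at least $1-\varepsilon$:

1. the minimum in (8) is less than $K_1$;
2. $|t^*|<T$, and $|D^{-1}v_l|<T$ whenever $a_l\le K_1$;
3. $\Phi$ is not affine on $\{|t|\le T\}$;
4. only indices with $a_l\le K$ are active on that ball.

Property 3 can be arranged because affine functions with different slopes must cross. By Skorokhod's representation theorem, we may treat the convergence in Lemma 4.1(c) as almost sure. We argue on the events just described, on which $\Psi_n=\min_{a_\sigma\le K}\psi_\sigma$ for $|t|\le T$, and we let $\varepsilon\to0$ at the end.

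(b): For large $n$, the concave function $\Psi_n$ is strictly concave on the ball, where it converges uniformly to $\Phi(t)-\frac12t^\top Dt$. Hence it has a unique global maximizer $t_n$, and $t_n\to t^*$. The active set $J_n$ at $t_n$ is eventually contained in $J$, and
$$0\in\operatorname{co}\{\nabla\psi_\sigma(t_n):\ \sigma\in J_n\}.\tag{12}$$
The gradients indexed by $J$ converge to the vertices $v_l-Dt^*$ of a simplex. By Proposition 3.1(a), this simplex contains $0$ in its relative interior. Thus (12) forces $J_n=J$ eventually, with unique and positive weights. The minimizers are the distinct points $x_\sigma(t_n)$, $\sigma\in J$, and Proposition 3.1(b) gives the law of their number.

Every probability measure with $\int g=0$ satisfies $\int f=\int L_{\lambda^*}\ge\nu$. Equality holds exactly when the measure is carried by the minimizers, and its weights are then those in (12).

(a): If $|J|=1$, then (12) says that $g(x_\sigma(t_n))=0$, so there is a saddle point. If $|J|\ge2$, no vertex $v_l-Dt^*$ vanishes. Then, for large $n$, no minimizer of $L_{\lambda^*}$ is feasible, and SD fails. Finally, $\mathbb P(|J|=1)=\prod_i\theta_i$.

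(c): We have shown that $\sqrt n\,\nu-m_n$ converges to the maximum in (8). For the primal value, let $a_\sigma\le K_1$. By property 2, $\psi_\sigma$ has an interior maximizer $t$, and then $x_\sigma(t)$ is feasible. Since $F\ge\psi_\sigma(t)$ at all feasible points of $U_\sigma$,
$$\min\{F(x):\ x\in U_\sigma,\ g(x)=0\}=\max\psi_\sigma\longrightarrow a_l+\tfrac12v_l^\top D^{-1}v_l.$$
By Lemma 4.1(a), these balls contain every point with $F\le K_1$. Property 1 now shows that $\sqrt n\,\mu-m_n$ converges to the minimum in (8).

(d): By property 3, there are two points of the ball at which two different indices are uniquely active. This persists for large $n$. Hence at some $t$ on the segment between them at least two $\psi_\sigma$ are active. Their gradients differ, because the $v_l$ are distinct. The supporting hyperplane of the image set with normal $(t/\sqrt n,1)$ therefore meets it in a finite set with at least two points, which excludes convexity. □

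**Remark 4.3.** In [8], and for two quadratic functions under a Slater condition in [9], SD is equivalent to the convexity of an image set. Parts (a) and (d) show that this equivalence breaks down on a positive proportion of the instances once a single sign-changing form is dualized.

**Remark 4.4.** The parity condition in (A) cannot be dropped. Let $p$ be even and some $q_i$ odd. The concave function $\varphi$ is invariant under a simultaneous sign change of the multipliers of the odd constraints, so these multipliers may be set to zero. Under SD, a solution of (1) would then also solve the problem without the odd constraints. The solution of that problem is unique up to sign and independent of $g_i$, so almost surely $g_i$ does not vanish there. Hence $\mathbb P(\mathrm{SD})=0$.

## 5. Isotropic objectives: strong duality and replica symmetry

We now assume (B). The low local minima need no longer be well separated, and their Hessians may be nearly singular. We therefore count saddle points directly.

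We use the Kac–Rice formula with a nonnegative Borel weight $\omega$, which may depend on the whole field:
$$\mathbb E\sum_{Y(z)=0}\omega(z)=\int\mathbb E\big[\omega(z)\,|\det Y'(z)|\ \big|\ Y(z)=0\big]\,p_{Y(z)}(0)\,dz.\tag{13}$$
Here $p_{Y(z)}$ is the density of $Y(z)$, and $Y$ is either $\nabla L_\lambda(x)$ on $S$ or $(\nabla L_\lambda(x),g(x))$ on $S\times\mathbb R^k$.

To justify (13), condition on the $h_j$ with $j>\max_i q_i$. Then $Y(z)$ is a surjective affine function of finitely many Gaussian coefficients. The pairs (coefficients, zero of $Y$) thus form a manifold, and (13) is the coarea formula for its two projections; see [5, Chapter 17]. By Sard's theorem, the zeros are almost surely nondegenerate.

### 5.1. A formula for the probability of strong duality

Decompose
$$L_\lambda=\sum_jL_{\lambda,j},\qquad L_{\lambda,j}:=\gamma_jh_j+\sum_{i:\,q_i=j}\lambda_ig_i.$$
The component $L_{\lambda,j}$ is $\gamma_j(\lambda)$ times a standard form, where $\gamma_j(\lambda)^2=\gamma_j^2+\sum_{q_i=j}\lambda_i^2$. Let $\mathcal F_\lambda$ be the $\sigma$-field generated by these components. Gaussian regression gives
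$$g_i=\lambda_i\,\gamma_{q_i}(\lambda)^{-2}L_{\lambda,q_i}+\tilde g_i,\tag{14}$$
where $\tilde g$ is independent of $\mathcal F_\lambda$ and
$$\mathbb E\,\tilde g_i(x)\tilde g_{i'}(y)=\Sigma_{ii'}\langle x,y\rangle^{q_i},\qquad \Sigma_{ii'}:=\delta_{ii'}-\mathbf 1_{\{q_i=q_{i'}\}}\frac{\lambda_i\lambda_{i'}}{\gamma_{q_i}(\lambda)^2}.$$
The matrix $\Sigma$ is positive definite because $\gamma_{q_i}>0$. At each $x\in S$, the vector $\tilde g(x)\sim N(0,\Sigma)$ is independent of the $(n-1)\times k$ matrix $\nabla\tilde g(x)$. In any orthonormal frame, the rows of this matrix are independent with law $N(0,\Sigma')$, where $\Sigma'_{ii'}:=q_i\Sigma_{ii'}$.

Let $x_\lambda$ be the minimizer of $L_\lambda$, and put $H_\lambda:=\nabla^2L_\lambda(x_\lambda)$ and $B_\lambda:=\nabla g(x_\lambda)$. Let $\pi_\lambda$ be the conditional density of $g(x_\lambda)$ at $0$, given $\mathcal F_\lambda$.

**Lemma 5.1.** *Let $n>k$. Almost surely there is at most one saddle point. If $\mathcal A_\lambda$ is a Borel condition on $\lambda$ and $(L_{\lambda,j})_j$, the probability that a saddle point satisfying $\mathcal A_\lambda$ exists is*
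$$\int_{\mathbb R^k}\mathbb E\Big[\mathbf 1_{\mathcal A_\lambda}\,\pi_\lambda\,\mathbb E\big(\det(B_\lambda^\top H_\lambda^{-1}B_\lambda)\mid\mathcal F_\lambda\big)\Big]d\lambda.\tag{15}$$

**Proof.** Apply (13) to $Y=(\nabla L_\lambda(x),g(x))$. As the weight, take the indicator that $x$ minimizes $L_\lambda$ and that $\mathcal A_\lambda$ holds. Write $H=\nabla^2L_\lambda(x)$ and $B=\nabla g(x)$. Since $\xi$ is not linear, $H$ is almost surely invertible under the conditioning. At a minimizer, the Jacobian is then
$$\left|\det\begin{pmatrix}H&B\\B^\top&0\end{pmatrix}\right|=\det H\cdot\det(B^\top H^{-1}B).$$
Integrate first over $\tilde g$. The condition $g(x)=0$ contributes the conditional density of $g(x)$ at $0$, and it does not affect the law of $B$ given $\mathcal F_\lambda$. The remaining integral over $x$ contains the factor $\det H$ and is the right side of (13) for $\nabla L_\lambda$. Thus (15) is the expected number of saddle points satisfying $\mathcal A_\lambda$.

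Now take for $\mathcal A_\lambda$ the null event that $L_\lambda$ has several minimizers. It follows that, almost surely, at every saddle point $(x,\lambda)$ the minimizer of $L_\lambda$ is unique. If $(x',\lambda')$ is another saddle point, then $x'=x$ by Remark 2.1(a). Hence $B(\lambda-\lambda')=0$. Nondegeneracy of the zero forces $B$ to have rank $k$, so $\lambda'=\lambda$. □

### 5.2. Small eigenvalues of the Hessian

In view of (6), the bulk of the spectrum of $H_\lambda$ contributes a factor $\Delta^k$ to (15). However, one very small eigenvalue could contribute as much, even on an event of small probability. The next inequality will rule this out. Put
$$w_k(u):=\frac1{(k-1)!}\int_0^\infty\delta^{k-1}e^{-u\delta-\delta^2/2}\,d\delta.$$
This function is decreasing, and $w_k(u)\sim u^{-k}$ as $u\to\infty$.

**Lemma 5.2.** *Let $\gamma_q>0$, and set $\gamma:=\gamma_q(\lambda)$ and $u_\lambda:=-L_{\lambda,q}(x_\lambda)/\gamma$. Then*
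$$\mathbb E\big[k!\,e_k(H_\lambda^{-1})\,w_k(u_\lambda)\big]\le(q\gamma)^{-k}.$$

**Proof.** Fix $x\in S$, and let $u:=-L_{\lambda,q}(x)/\gamma\sim N(0,1)$. Write
$$L_\lambda(y)=-\gamma u\langle x,y\rangle^q+L^\circ(y).$$
Then $L^\circ$ is independent of $u$, and $\nabla L_\lambda(x)=\nabla L^\circ(x)$. Fix $L^\circ$ with $\nabla L^\circ(x)=0$.

The differences $L_\lambda(y)-L_\lambda(x)$ are nondecreasing in $u$. Hence the set of $u$ for which $x$ is a minimizer is either empty or a half-line $[u_0,\infty)$. The Hessian at $x$ is $H=q\gamma uI+\nabla^2L^\circ(x)$, and it is positive semidefinite on that half-line. The polynomial $P(u):=\det H$ therefore has nonnegative derivatives of all orders there, and
$$P^{(k)}=(q\gamma)^k\,k!\,e_k(H^{-1})\,P.$$

Put $b_0(u):=e^{-u^2/2}$ and $b_{j+1}(u):=\int_u^\infty b_j$, so that $b_k=w_kb_0$. Integration by parts gives
$$\int_{u_0}^\infty P^{(j+1)}b_{j+1}=-P^{(j)}(u_0)b_{j+1}(u_0)+\int_{u_0}^\infty P^{(j)}b_j\le\int_{u_0}^\infty P^{(j)}b_j.$$
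Consequently $\int_{u_0}^\infty P^{(k)}w_kb_0\le\int_{u_0}^\infty Pb_0$.

Integrate this inequality over $L^\circ$ and $x$ as in (13). The right side becomes the expected number of minimizers, which is $1$. The left side becomes $(q\gamma)^k$ times the expectation in the statement. □

### 5.3. The limit probability

**Theorem 5.3.** *Assume (B), and let*
$$\theta_i:=\frac{q_i\Delta}{\chi_{q_i}}=\frac{\Delta}{\Delta+\int_0^1s^{q_i-1}\zeta(s)\,ds}.$$

(a) *One has $\liminf\mathbb P(\mathrm{SD})\ge\prod_i\theta_i$. In particular, SD holds whp if $\xi'(1)\ge\xi''(1)$.*

(b) *Suppose that $\xi$ is not a polynomial, or that $\xi$ is even and $\Delta^2\xi''(1)<1$. Then $\mathbb P(\mathrm{SD})\to\prod_i\theta_i$. Consequently,*
$$\text{SD holds whp}\iff\zeta\equiv0\iff\xi'(1)\ge\xi''(1).$$

**Proof.** Write $\lambda=t/\sqrt n$. Let $P_T$ be the probability that there is a saddle point with $|t|\le T$.

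*Step 1: typical Lagrangians.* Fix $T$ and a degree $q$ with $\gamma_q>0$. By Remark 2.1(c), whp the differences $L_\lambda-f$ and $L_{\lambda,j}-\gamma_jh_j$ are bounded in $C^2(S)$, uniformly for $|t|\le T$. Hence Proposition 2.3 applies to the minimizers of $L_\lambda$. For a suitable sequence $\varepsilon_n\to0$, the following condition $\mathcal A_\lambda$ then holds whp for all $|t|\le T$ simultaneously. At every minimizer $x$ of $L_\lambda$:

- $|L_{\lambda,j}(x)/(\gamma_j(\lambda)^2\sqrt n)+\chi_j|\le\varepsilon_n$ for $j\in\{q_1,\dots,q_k,q\}$;
- $|\nabla L_{\lambda,q_i}(x)|\le C\sqrt n$ for every $i$;
- the spectral measure of $\nabla^2L_\lambda(x)/\sqrt n$ is within $\varepsilon_n$ of $\rho_\xi$ in the bounded Lipschitz distance.

Put $R:=H_\lambda^{-1}/\sqrt n$. Since $d\lambda=n^{-k/2}dt$, Lemma 5.1 gives
$$P_T=\int_{|t|\le T}\mathbb E\Big[\mathbf 1_{\mathcal A_\lambda}\pi_\lambda\,\mathbb E\big(\det(B_\lambda^\top RB_\lambda)\mid\mathcal F_\lambda\big)\Big]dt+o(1).\tag{16}$$
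All the estimates below are uniform for $|t|\le T$. On $\mathcal A_\lambda$, formula (14) shows that the conditional law of $g(x_\lambda)$ is Gaussian, with mean $(-\chi_{q_i}t_i)_i+o(1)$ and covariance $I+o(1)$. Thus
$$\pi_\lambda=(1+o(1))\,(2\pi)^{-k/2}\exp\Big(-\tfrac12\sum_i\chi_{q_i}^2t_i^2\Big).\tag{17}$$

*Step 2: the determinant.* Let $r_1,\dots,r_{n-1}$ be the eigenvalues of $R$, and work in an eigenbasis. Given $\mathcal F_\lambda$, the rows of $B_\lambda$ are independent, with covariance $\Sigma'\to\operatorname{diag}(q_i)$. By (14), their means $y_l$ satisfy $\sum_l|y_l|^2\le C_T$ on $\mathcal A_\lambda$, with $C_T$ independent of $q$.

For large $n$, the second-moment matrix of row $l$ lies between $\Sigma'$ and $\alpha_l\Sigma'$, where $\alpha_l:=1+2|y_l|^2$. A determinant is linear in each row, and $k$ independent $N(0,\Sigma')$ rows have expected squared determinant $k!\det\Sigma'$. The Cauchy–Binet formula therefore yields
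$$k!\,e_k(r)\ \le\ \frac{\mathbb E(\det(B_\lambda^\top RB_\lambda)\mid\mathcal F_\lambda)}{\det\Sigma'}\ \le\ k!\,e_k(\alpha r),\tag{18}$$
where $\alpha r:=(\alpha_lr_l)_l$.

For $M>0$, put $\bar r_l:=\min(r_l,M/n)$ and $\Delta_M:=\int\min(s^{-1},M)\,\rho_\xi(ds)$. By (6), $\Delta_M\uparrow\Delta$ as $M\to\infty$. On $\mathcal A_\lambda$, both vectors $\bar r$ and $\alpha\bar r$ have entries $O(1/n)$ and sum $\Delta_M+o(1)$. Hence
$$k!\,e_k(\bar r)=\Delta_M^k+o(1),\qquad k!\,e_k(\alpha\bar r)=\Delta_M^k+o(1).\tag{19}$$
Use $r\ge\bar r$ in (16)–(18), and let $M\to\infty$. This gives
$$\liminf P_T\ge I_T:=\prod_i(q_i\Delta)\int_{|t|\le T}(2\pi)^{-k/2}e^{-\frac12\sum_i\chi_{q_i}^2t_i^2}\,dt.$$
As $T\to\infty$, $I_T\to\prod_i\theta_i$. Together with Proposition 2.3(a), this proves (a).

*Step 3: the upper bound for $P_T$.* Suppose first that $\xi$ is not a polynomial. Every product of distinct $\alpha_l$ is at most $e^{2C_T}$, so
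$$e_k(\alpha r)\le e_k(\alpha\bar r)+e^{2C_T}\big(e_k(r)-e_k(\bar r)\big).$$
On $\mathcal A_\lambda$ we have $u_\lambda=(\gamma_q\chi_q+o(1))\sqrt n$. Lemma 5.2 then gives
$$\mathbb E\big[\mathbf 1_{\mathcal A_\lambda}k!\,e_k(r)\big]\le(\chi_q/q)^k+o(1).$$
Combining these bounds with (16)–(19), we obtain
$$\limsup P_T\le\Delta^{-k}I_T\Big(\Delta_M^k+e^{2C_T}\big((\chi_q/q)^k-\Delta_M^k\big)\Big).$$
The left side depends on neither $q$ nor $M$. Let $M\to\infty$, and let $q\to\infty$ through degrees with $\gamma_q>0$. Since $\chi_q/q\to\Delta$, we get $P_T\to I_T$.

Suppose instead that $\xi$ is even and $\Delta^2\xi''(1)<1$. By [16, Corollary 1.4], there are $\kappa,\delta>0$ such that, whp, $\nabla^2f\succeq2\kappa\sqrt nI$ wherever $f\le\min f+\delta\sqrt n$. We may then add the condition $H_\lambda\succeq\kappa\sqrt nI$ to $\mathcal A_\lambda$. For $M\ge1/\kappa$ this makes $r=\bar r$, and again $P_T\to I_T$.

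*Step 4: large multipliers are unlikely.* The concave function $t\mapsto\sqrt n\,\varphi(t/\sqrt n)$ has the supergradient $g(x_\lambda)$ at $t$. So each of its maximizers $t^*$ satisfies
$$g(x_\lambda)^\top(t^*-t)\ge0.$$
Apply this at the $2k$ points whose only nonzero coordinate is $t_i=\pm T$. Given $\varepsilon>0$, Step 1 provides a constant $K$, independent of $T$, with the following property. For large $n$, with probability at least $1-\varepsilon$, the vector $g(x_\lambda)$ is within $K$ of $(-\chi_{q_i}t_i)_i$ at all these points. On that event,
$$|t_i^*|\le T+\frac{K(|t^*|+T)}{T\chi_{q_i}}\qquad\text{for every }i.$$
For $T\ge2K\sqrt k/\min_i\chi_{q_i}$, this implies $|t^*|\le T':=(2\sqrt k+1)T$. Hence
$$\limsup\mathbb P(\mathrm{SD})\le I_{T'}+\varepsilon\le\prod_i\theta_i+\varepsilon.$$
This proves the limit in (b). The equivalences follow from Proposition 2.3(a). □

## 6. Inequality constraints and the S-lemma

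Replace the constraints in (1) by $g_i\le0$, and restrict (2) to $\lambda\ge0$. Denote strong duality for this pair by $\mathrm{SD}^{\le}$. For $I\subseteq\{1,\dots,k\}$, denote by $\mathrm{SD}_I$ strong duality for the problem with only the equality constraints $g_i=0$, $i\in I$.

**Corollary 6.1.** *Under (A) or (B),*
$$\mathbb P(\mathrm{SD}^\le)=2^{-k}\sum_I\mathbb P(\mathrm{SD}_I).$$
*Consequently, under the hypotheses of Theorem 4.2 or of Theorem 5.3(b), and with the corresponding $\theta_i$,*
$$\mathbb P(\mathrm{SD}^\le)\longrightarrow\prod_{i=1}^k\frac{1+\theta_i}2.$$

**Proof.** When problem $I$ is feasible, let $x_I$ be its almost surely unique solution. By independence, $g_j(x_I)\ne0$ almost surely for $j\notin I$.

On $\mathrm{SD}_I$, no optimal multiplier has a zero coordinate. Indeed, $\lambda_i=0$ would give $x_I=x_{I\setminus\{i\}}$, and hence $g_i(x_{I\setminus\{i\}})=0$. The convex set of optimal multipliers therefore lies in one open orthant.

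Let $E_I$ be the event that $\mathrm{SD}_I$ holds, that this orthant is the positive one, and that $g_j(x_I)<0$ for all $j\notin I$. The sign changes $g_i\mapsto-g_i$ preserve the law of the data, so $\mathbb P(E_I)=2^{-k}\mathbb P(\mathrm{SD}_I)$.

By complementary slackness, $\mathrm{SD}^\le$ is the union of the $E_I$, where $I$ is the support of an optimal multiplier. If $E_I$ and $E_{I'}$ both occur, complementary slackness gives $g_j(x_I)=0$ for $j\in I'$. Thus $I'\subseteq I$, and by symmetry $I'=I$. The union is therefore disjoint, which proves the identity. The limit follows by applying the two theorems to each nonempty $I$, since $\mathbb P(\mathrm{SD}_\emptyset)=1$. □

## 7. Conclusions

For Gaussian forms of degree at least three, under the necessary parity condition, strong duality holds with an explicit limiting probability strictly between zero and one, although hidden convexity almost never holds. In the limit, each constraint destroys strong duality independently, with a probability determined by its degree and that of the objective. For the isotropic objectives of Theorem 5.3(b), this probability is read off from the Parisi order parameter and vanishes exactly under replica symmetry.

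Several questions remain open. For polynomial $\xi$ outside the cases treated here, we have proved only the lower bound in Theorem 5.3(a). The Bernoulli law for the number of minimizers has been proved only for standard forms. We have not considered non-Gaussian coefficients, a growing number of constraints, or cones other than $\mathbb R^n$.
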